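# Contextual Cascading Bandits with Bored Users in the Fixed Budget Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn, from $T$ impressions, which $K\le L/2$ of $L$ items to show in each context. Users are i.i.d., and their attraction probabilities come from a known class of $N$ models. A user may leave unobserved at a depth that is independent of the list, with an unknown law in each context. Given a bound on how impatient users are and a bound on their total attraction, we find the minimax simple regret. One algorithm attains it without knowing either bound. For $N\ge(6L)^4$ and small failure probability, the rate is optimal up to universal constants, except possibly for a factor $\log(2L)$ when both the budget and the total attraction are small.

**Contents**

1. Notations
2. Motivation
3. Problem Statement
4. Related Work
5. Shuffled-Exploration Algorithm
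6. Bounding the Information in One Pull
7. Analysis for Shuffled-Exploration Algorithm
8. Tightness of Upper Bound
9. Inter-dependence
10. Comparison with Multiarm Bandits
11. Future Directions

## 1 Notations

- $L$, $K$, $T$: number of items, list length, and budget of pulls
- $w_i(x)$: probability that item $i$ attracts a user with context $x$
- $\mathcal F$: known class of at most $N$ candidate models for $w$
- $W\in[1,L]$: upper bound on $\sum_i w_i(x)$
- $D$: patience, the number of positions a user is willing to read
- $G$: a distribution function on $\{1,\dots,K\}$ that bounds the law of $D$
- $\Gamma(m)=\int_0^m(1-G(t))\,dt$: mean of $\min(D,m)$ when $D\sim G$
- $m_*$: least integer with $G(m_*)\ge1/2$
- $\mu=L/\Gamma(L/W)$: equal to $\max(W,L/K)$ when $D\equiv K$
- $r(\pi)$: simple regret of a policy $\pi$
- $c,C$: positive universal constants, which may change between lines
- $\asymp$: equality up to universal constants

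## 2 Motivation

A platform has a fixed number of impressions in which to learn what to show its users. The report [1] treats a single type of user, who reads until she clicks or the list ends. Its algorithms equalize the number of observations of each item, and its analysis rests on the bound $W+L/K$ for the expected length of a round. It leaves open lower bounds, approximate solutions, structured models, contexts, and users who get bored while scrolling.

Boredom is the extension that breaks the method. If a user can leave without a trace, a list with no click does not reveal which items were seen, so observations cannot be counted. Scrolling habits may also vary with the context in a way that nobody has modelled.

We treat all five questions in one model. Under the assumptions of Section 3, and up to the logarithmic gap stated in Theorem 2, there are three conclusions.

- With fully patient users, learning a list policy is no harder than a contextual bandit with $L/K$ arms. Longer lists make learning faster.
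- In the minimax sense, it does not help to know the patience law or to be told how far each user scrolled.
- Randomized equal exploration is optimal when the total attraction is large. Otherwise one adaptive step suffices.

## 3 Problem Statement

### 3.1 Model

Assume $1\le K\le L/2$. Users are i.i.d. A user has an observed context $x$ and a hidden patience $D\in\{1,\dots,K\}$. Given $x$, item $i$ attracts her with probability $w_i(x)$, independently of the other items and of $D$.

In one pull the learner sees $x$ and shows an ordered list of $K$ distinct items. The user clicks the first attractive item among the first $D$ positions, if there is one. The learner sees only the click or its absence.

The learner knows a finite class $\mathcal F$ that contains $w$. After $T$ pulls it reports a policy $\pi$, a map from contexts to lists. The simple regret $r(\pi)$ is the click probability of the best policy minus that of $\pi$. The best policy sorts the items by $w_i(x)$, since this is optimal for every value of $D$.

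An instance is **$(G,W)$-admissible** if, for all $x$ and $m$,

$$\sum_i w_i(x)\le W,\qquad P(D\le m\mid x)\le G(m).$$

Apart from this bound, the patience law may depend on $x$ arbitrarily. Taking $W=L$ places no restriction on $w$. The model of [1] has one context and $D\equiv K$.

### 3.2 Main Results

Define, with $m$ ranging over the reals,

$$R(u)=\sup_{m\ge L/W}\;G(m)\,\min\left\{1,\ \sqrt{\frac{Lu}{m}}+\frac{Lu}{\Gamma(m)}\right\}.\tag{1}$$

**Theorem 1 (upper bound).** Let $T\ge2$ and $0<\delta<1$. On every $(G,W)$-admissible instance with $w\in\mathcal F$ and $|\mathcal F|\le N$, the algorithm of Section 5 satisfies

$$r(\hat\pi)\le C\,R\!\left(\frac{\log(N/\delta)}{T}\right)$$

with probability at least $1-\delta$. The algorithm does not use $G$, $W$ or $\delta$. If $W\ge L/m_*$, its equal-exploration phase alone attains this bound.

**Theorem 2 (lower bound).** Fix $G$, $W$, $T\ge1$, $N\ge(6L)^4$ and $0<\delta\le2^{-11}$. There are a context law, a patience law and a class $\mathcal F$ of at most $N$ models, all $(G,W)$-admissible, with the following property. For every algorithm there is $w\in\mathcal F$ under which

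$$r(\hat\pi)\ge c\left[R\!\left(\frac{\log(1/\delta)}{T}\right)+\frac1\lambda R\!\left(\frac{\log N}{T}\right)\right]$$

with probability greater than $\delta$. Here $\lambda=1$ if $W\ge L/m_*$ or $T\ge(\mu^2/W)\log N$, and $\lambda=\log(2L)$ otherwise. This holds even if the algorithm knows both laws and is told $D$ after every pull.

The function $R$ is nondecreasing, and $R(au)\le aR(u)$ for $a\ge1$. So the theorems match up to a universal constant when $\lambda=1$, and also whenever $\delta\le1/N$. In the remaining case they differ by at most a factor $C\log(2L)$, which we do not remove.

Since $1-G(t)>1/2$ for $t<m_*$,

$$\Gamma(m)\ge\tfrac12\min(m,m_*).\tag{2}$$

Increasing $m$ beyond $\max(L/W,m_*)$ raises the expression in (1) by at most a factor 2. This gives two regimes.

- **Dense, $W\ge L/m_*$:** $\;R(u)\asymp\sup_{m\ge L/W}G(m)\min\{1,\sqrt{Lu/m}\}$.
- **Sparse, $W<L/m_*$:** $\;R(u)\asymp\min\{1,\sqrt{Wu}+\mu u\}$.

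For example, if $D\equiv K$, Theorem 1 gives simultaneously for all $\epsilon>0$

$$P\big(r(\hat\pi)>\epsilon\big)\le N\exp\left(-\frac{cT}{\min(W,L/K)/\epsilon^2+L/(K\epsilon)}\right).\tag{3}$$

## 4 Related Work

Cascading bandits were introduced in [2]. *Best Arm Identification for Cascading Bandits in the Fixed Confidence Setting* [3] studies identification without contexts or boredom, and [4] converts its algorithm to a fixed budget. *Minimax Regret for Cascading Bandits* [5] treats cumulative regret in tabular and linear models. It shows that attractions of order $1/K$ are hardest, a scaling that our lower bound adapts.

*The Sample Complexity of Multiclass and Sparse Contextual Bandits* [6] is the closest work on rates. In our notation, with $W$ bounding the total reward, it obtains $\tilde O((W/\epsilon^2+L/\epsilon)\log(N/\delta))$ samples for $K=1$. For lists with additive rewards and semi-bandit feedback, its bound is

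$$\tilde O\big(\min(W,K)\,(W/\epsilon^2+L/(K\epsilon))\log(N/\delta)\big).$$

It competes with an arbitrary policy class, so it does not need our assumption $w\in\mathcal F$. We take from [6, 7] the idea of exploring uniformly and then in proportion to estimated reward. Cumulative regret for semi-bandits with a general class is settled up to logarithms in [8]. These works observe every listed item and have no boredom.

*TopRank* [9] and its extension to features [10] handle unknown click models, with regret bounds that grow with $K$. Randomizing positions to cancel position bias goes back at least to [11]. In [12] the browsing depth is random but observed.

Our estimator is Cox's partial likelihood [13], and Lemma 3 is the standard Hellinger argument for maximum likelihood [14]. Tight dependence on the class size is known for bandits with expert advice [15]. To our knowledge, (1) is new even for $D\equiv K\ge2$. The main new steps are Lemmas 1, 4 and 5.

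## 5 Shuffled-Exploration Algorithm

The idea is to ask which item was clicked, given that a click occurred at a certain position. If the item in that position was drawn at random, the answer does not depend on the user's patience.

For positive weights $p=(p_i)$, a **$p$-shuffle** draws items without replacement, with probabilities proportional to $p_i$, and shows the first $K$ in order. This is the Plackett–Luce distribution.

Suppose item $i$ is clicked, and let $Q$ be the set of all items not placed above it. Model $f$ receives the score

$$q_f=\frac{p_if_i(x)}{\sum_{j\in Q}p_jf_j(x)},$$

with $0/0=0$. A pull without a click gives every model the score 1.

**Algorithm:**

- **Phase 1 (equal exploration).** For $\lfloor T/2\rfloor$ pulls, use $p\equiv1$. Let $g\in\mathcal F$ maximize the product of the scores.
- **Phase 2.** For the remaining pulls, use $p_i=g_i(x)+\bar g(x)$, where $\bar g=\frac1L\sum_jg_j$. If $\bar g(x)=0$, use $p\equiv1$.
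- Let $\hat f\in\mathcal F$ maximize the product of the scores over all $T$ pulls.
- Report the policy $\hat\pi$ that lists the $K$ items with largest $\hat f_i(x)$, in decreasing order.

## 6 Bounding the Information in One Pull

Fix a context $x$ and drop it from the notation. For a model $f$ and weights $p$, define

$$H(f,p)=1-E\sqrt{q_f/q_w},\qquad \Psi_p(Q)=\min_{a\ge0}\sum_{i\in Q}p_i\big(\sqrt{w_i}-a\sqrt{f_i}\big)^2 .$$

Write $\Psi(f)$ for $\Psi_p(Q)$ when $p\equiv1$ and $Q=[L]$. The factor $a$ appears because the scores ignore the scale of $f$, as does the ranking.

### 6.1 Related Clock Problem

Give item $i$ an independent exponential clock of rate $p_i$. The order in which the clocks ring is a $p$-shuffle. Let $Q_\tau$ be the set of items whose clocks have not rung by time $\tau$, and let $n_\tau=L-|Q_\tau|$.

The probability that the user reads past all the items outside $Q$, when these come first, is

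$$\sigma(Q)=P(D>L-|Q|)\prod_{j\notin Q}(1-w_j).$$

Put $S(\tau)=E\,\sigma(Q_\tau)$, which is nonincreasing, and $U_\tau=\{i:p_i\tau\le1\}$.

We use Harris's inequality [16]: two nondecreasing functions of independent Bernoulli variables have nonnegative covariance.

**Lemma 1.** For every $f$ and $p$,

$$H(f,p)\ge\frac1{15}\int_0^\infty S(\tau)\,\Psi_p(U_\tau)\,d\tau .$$

*Proof.* For a set $Q$, put

$$\Sigma_w=\sum_{Q}p_iw_i,\qquad \Sigma_f=\sum_{Q}p_if_i,\qquad \Sigma_{wf}=\sum_{Q}p_i\sqrt{w_if_i},\qquad p(Q)=\sum_Qp_i.$$

Condition on the items above a position, and let $Q$ be the remaining set. A click on $i$ at this position has probability $\sigma(Q)p_iw_i/p(Q)$. If $\Sigma_f>0$, the position therefore contributes to $H$ the amount

$$\frac{\sigma(Q)}{p(Q)}\left(\Sigma_w-\Sigma_{wf}\sqrt{\Sigma_w/\Sigma_f}\right)\ge\frac{\sigma(Q)}{2p(Q)}\left(\Sigma_w-\frac{\Sigma_{wf}^2}{\Sigma_f}\right)=\frac{\sigma(Q)\Psi_p(Q)}{2p(Q)},$$

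by the AM–GM inequality. If $\Sigma_f=0$, it contributes $\sigma(Q)\Sigma_w/p(Q)$, and $\Psi_p(Q)=\Sigma_w$, so the same lower bound holds.

The clock process stays in state $Q$ for a mean time $1/p(Q)$. Both $\sigma$ and $\Psi_p$ are nondecreasing in $Q$. Summing over positions and applying Harris's inequality gives

$$H\ge\frac12\int_0^\infty E\big[\sigma(Q_\tau)\Psi_p(Q_\tau)\big]d\tau\ge\frac12\int_0^\infty S(\tau)\,E\,\Psi_p(Q_\tau\cap U_\tau)\,d\tau .$$

Since $2e^2<15$, it remains to show that $E\,\Psi_p(Q_\tau\cap U_\tau)\ge e^{-2}\Psi_p(U_\tau)$.

Each item of $U_\tau$ lies in $Q_\tau$ independently, with probability at least $1/e$. If $f$ vanishes on $U_\tau$, the claim follows by linearity. Otherwise, Lagrange's identity gives for every $Q\subseteq U_\tau$

$$\Psi_p(Q)\ge\frac{\sum_{\{i,j\}\subseteq Q}p_ip_j\big(\sqrt{w_if_j}-\sqrt{w_jf_i}\big)^2}{\sum_{i\in U_\tau}p_if_i},$$

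with equality at $Q=U_\tau$. Each pair survives with probability at least $e^{-2}$. ∎

### 6.2 Equal Exploration

For the fixed context, put

$$V=\max\Big(1,\sum_iw_i\Big),\qquad M=L/V\ge L/W .$$

**Lemma 2.** $\;\Psi(f)\le120\,L\,H(f,1)/\Gamma(M)$.

*Proof.* Take $p\equiv1$ and $\tau\le1/(2V)$, so that $U_\tau=[L]$. We have

$$E\prod_{j\notin Q_\tau}(1-w_j)\ge1-\tau V\ge\tfrac12 .$$

Markov's inequality gives $P(n_\tau\le2L\tau)\ge1/2$. Applying Harris's inequality to the two factors of $\sigma$ yields

$$S(\tau)\ge\tfrac14P(D>2L\tau)\ge\tfrac14\big(1-G(2L\tau)\big).$$

The integral of the right side over $[0,1/(2V)]$ is $\Gamma(M)/(8L)$. Now apply Lemma 1. ∎

## 7 Analysis for Shuffled-Exploration Algorithm

### 7.1 Good Event

With $p$ denoting the Phase 2 weights, define at each context

$$u(x)=H(g,1)+H(\hat f,1)+H(\hat f,p).$$

**Lemma 3.** With probability at least $1-\delta$, $\;E_x\,u(x)\le6\log(N/\delta)/T$.

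*Proof.* Fix $f$. Let $\bar H_t(f)$ be the average over contexts of $H(f,\cdot)$, for the weights in force at pull $t$. It is determined by the earlier pulls. Since $1-y\le e^{-y}$, the process

$$Z_t(f)=\prod_{k\le t}\sqrt{q_{f,k}/q_{w,k}}\;e^{\bar H_k(f)}$$

is a nonnegative supermartingale starting at 1. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $Z_t(f)<N/\delta$ for all $t$ and $f$.

A maximizer of the score product at time $t$ scores at least as much as $w$. It therefore satisfies $\sum_{k\le t}\bar H_k<\log(N/\delta)$. Apply this to $g$ and to $\hat f$, noting that each phase has at least $T/3$ pulls. ∎

### 7.2 From Estimation Error to Lost Clicks

Fix a context, a model $f$ and a patience value $d$. Let $I$ be the top $d$ items under $w$, and $J$ the top $d$ under $f$. Put

$$h=\sum_Iw_i,\qquad \hat h=\sum_Jw_j,\qquad P_*=\prod_I(1-w_i),\qquad r_d=\prod_J(1-w_j)-P_* .$$

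The regret of sorting by $f$ at this context is $r(x)=E[r_D\mid x]$.

Match $I\setminus J$ with $J\setminus I$ into disjoint pairs $(i,j)$. Each pair has $w_i\ge w_j$ and $f_i\le f_j$. Hence, for every $a\ge0$,

$$\chi_{ij}:=\big(\sqrt{w_i}-\sqrt{w_j}\big)^2\le2\big(\sqrt{w_i}-a\sqrt{f_i}\big)^2+2\big(\sqrt{w_j}-a\sqrt{f_j}\big)^2 .\tag{4}$$

Also $w_i-w_j\le2\sqrt{w_i\chi_{ij}}$. For any $\psi\ge\Psi(f)$, (4) and Cauchy–Schwarz give

$$\sum\chi_{ij}\le2\psi,\qquad h-\hat h\le\sqrt{8h\psi}.\tag{5}$$

Turn $J$ into $I$ by swapping one pair at a time, in any order. At each swap the other $d-1$ items have total attraction at least $\hat h-1$. So the swap lowers the no-click probability by at most

$$e^{1-\hat h}(w_i-w_j).\tag{6}$$

**Lemma 4.** If $\psi\ge\Psi(f)$, then

$$r_d\le C\min(1,\sqrt\psi)\,\exp\left(-\frac{h}{4\max(1,\psi)}\right).$$

*Proof.* If $h\ge32\psi$, then (5) gives $\hat h\ge h/2$. Thus $r_d\le e^{-h/2}$, and by (6) also $r_d\le e^{1-h/2}\sqrt{8h\psi}$. Together these give $r_d\le C\min(1,\sqrt\psi)e^{-h/4}$.

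If $h<32\psi$, then $r_d\le\min(1,h)\le6\min(1,\sqrt\psi)$, and the exponential in the statement is at least $e^{-8}$. ∎

### 7.3 Using the Second Phase

**Lemma 5.** At every context, with $u=u(x)$, the policy $\hat\pi$ satisfies

$$r(x)\le C\left(\sqrt{Vu}+\frac{Lu}{\Gamma(M)}\right).$$

*Proof.* Take $f=\hat f$ and $\psi=120Lu/\Gamma(M)$. By Lemma 2, $\psi$ bounds both $\Psi(f)$ and $\Psi(g)$. Since $r(x)\le\min(1,\sum_iw_i)$, we may assume $\psi\le1$ and $\psi<\sum_iw_i$.

The minimizing factor in $\Psi(g)$ is then positive, and $g\ne0$. Rescaling $g$, and with it $p$, changes neither the shuffle nor the scores. So we may assume

$$\sum_i\big(\sqrt{w_i}-\sqrt{g_i}\big)^2\le\psi .$$

It follows that $\sum_ig_i\le4V$ and $\sum_ip_i\le8V$.

Fix $d$ with $\gamma_d:=P(D\ge d\mid x)>0$, and consider the pairs of Section 7.2.

*Step 1: rough pairs.* Call item $k$ misjudged if $g_k\notin[w_k/4,4w_k]$. Such an item has $w_k\le4(\sqrt{w_k}-\sqrt{g_k})^2$. Call a pair rough if it contains a misjudged item or if $w_j\le w_i/4$.

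A pair with $w_j\le w_i/4$ has $w_i\le4\chi_{ij}$. Any other rough pair has $w_i\le16(\sqrt{w_k}-\sqrt{g_k})^2$ for one of its two items $k$. By (5),

$$\sum_{\text{rough}}(w_i-w_j)\le24\psi .\tag{7}$$

*Step 2: information on the other pairs.* Call the other pairs fine. For a fine pair, $g_i$ and $g_j$ lie in $[w_i/16,4w_i]$. So $p_i$ and $p_j$ lie in $[\bar p_i/64,\bar p_i]$, where $\bar p_i=4w_i+\bar g$.

Both items belong to $U_\tau$ when $\tau\le1/\bar p_i$. By (4), they then contribute at least $\bar p_i\chi_{ij}/128$ to $\Psi_p(U_\tau)$. Lemma 1 gives

$$\sum_{\text{fine}}y_i\chi_{ij}\le1920\,u,\qquad\text{where } y_i=\bar p_i\int_0^{1/\bar p_i}S(\tau)\,d\tau .\tag{8}$$

Since $S$ is nonincreasing, $y_i\ge S(\tau)\min(1,4w_i\tau)$ for every $\tau$. We use two values of $\tau$.

- At $\tau=1/(8V)$, no clock has rung with probability at least $1/e$. Hence $y_i\ge w_i/(2eV)$.
- At $\tau=d/(16V)$, Markov's inequality gives $P(n_\tau<d)\ge1/2$. On this event $\sigma(Q_\tau)\ge\gamma_dP_*$. Hence $y_i\ge\frac12\gamma_dP_*\min\big(1,w_id/(4V)\big)$.

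Call a fine pair heavy if $w_i>1/2$, and light otherwise. Let $\Delta_{\rm heavy}$ and $\Delta_{\rm light}$ be the sums of $w_i-w_j$ over these two groups. By (8) and Cauchy–Schwarz, each is at most $C\sqrt{u\sum w_i/y_i}$, with the sum taken over its group.

There are at most $2h$ heavy pairs, and we apply the first bound on $y_i$ to them. There are at most $d$ light pairs, and we apply the second, together with $h\le V$. This gives

$$\Delta_{\rm heavy}\le C\sqrt{hVu},\qquad \sqrt{P_*}\,\Delta_{\rm light}\le C\sqrt{Vu/\gamma_d}.\tag{9}$$

The second inequality is trivial if $P_*=0$.

*Step 3: swapping.* Since $\psi\le1$, (5) gives $\hat h\ge h-\sqrt{8h}\ge h/2-4$. Swap the rough and heavy pairs first. By (6), (7) and (9), these swaps lower the no-click probability by at most

$$Ce^{-h/2}\big(\psi+\sqrt{hVu}\big)\le C\big(\psi+\sqrt{Vu}\big).$$

The no-click probability is now

$$P_*\prod_{\text{light}}\frac{1-w_j}{1-w_i}\le P_*e^{2\Delta_{\rm light}} .$$

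It exceeds $P_*$ by at most $2P_*\Delta_{\rm light}e^{2\Delta_{\rm light}}$. Moreover $\sqrt{P_*}\,e^{2\Delta_{\rm light}}\le e^{-h/2+2\sqrt{8h}}\le C$. By (9),

$$r_d\le C\big(\psi+\sqrt{Vu/\gamma_d}\big).$$

Finally, average over $D$, using

$$E\,\gamma_D^{-1/2}=\sum_{d:\gamma_d>0}\frac{\gamma_d-\gamma_{d+1}}{\sqrt{\gamma_d}}\le2\sum_d\big(\sqrt{\gamma_d}-\sqrt{\gamma_{d+1}}\big)=2 .\qquad∎$$

### 7.4 Proof of Theorem 1

We first show that every context satisfies

$$r(x)\le C\,R(u(x)).\tag{10}$$

**Case $M>m_*$.** Here $G(M)\ge1/2$ and $V=L/M$. Lemma 5 and $r(x)\le1$ give (10), by taking $m=M$ in (1).

**Case $M\le m_*$.** Here $V>1$, so $V=\sum_iw_i$ and $h\ge d/M$. By Lemma 2 and (2), Lemma 4 applies with $\psi=240Lu/M$. Put $M'=M\max(1,\psi)$. Then

$$\min(1,\sqrt\psi)=\sqrt{240Lu/M'}\le16\min\big(1,\sqrt{Lu/M'}\big).$$

Splitting the values of $D$ into intervals of length $M'$ gives

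$$r(x)\le C\min\big(1,\sqrt{Lu/M'}\big)\sum_{k\ge1}e^{-(k-1)/4}G(kM')\le C\sum_{k\ge1}\sqrt k\,e^{-(k-1)/4}R(u).$$

The last step takes $m=kM'\ge L/W$ in (1). The series converges, so (10) holds.

**All contexts.** Let $u_0=\log(N/\delta)/T$. We have $R(u)\le(1+u/u_0)R(u_0)$ for every $u$. On the event of Lemma 3, averaging (10) over contexts gives $r(\hat\pi)\le CR(u_0)$.

**Phase 1 alone.** Suppose $W\ge L/m_*$, sort by $g$, and put $u=H(g,1)$. The case $M\le m_*$ is unchanged, because it used only Lemmas 2 and 4. If $M>m_*$, Lemma 4 with $\psi=240Lu/m_*$ gives $r(x)\le C\min(1,\sqrt{Lu/m_*})\le CR(u)$. Average over contexts as before. ∎

## 8 Tightness of Upper Bound

We prove Theorem 2 with one family of instances. The tool is the following form of Fano's inequality [17]. For probability measures $P_k,P'_k$ and events $A_k$, with bars denoting averages over $k$,

$$\overline{P_k(A_k)}\;\log\frac1{\overline{P'_k(A_k)}}\le\overline{\mathrm{KL}(P_k\|P'_k)}+\log2 .\tag{11}$$

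### 8.1 Hidden Block

Let $v>0$. Choose $m$ whose term in (1) is at least $R(v)/4$. In the dense regime take $m\in[L/W,m_*]$, and in the sparse regime take $m=L/W$.

Put $s=\lfloor\Gamma(m)\rfloor$, so that $1\le s\le\min(m,K)$ and $\Gamma(m)\le2s$. Form $B=\lfloor L/s\rfloor$ disjoint blocks of $s$ items. Since $Bs\ge\max(2s,L-s)\ge2L/3$,

$$L/s\le3B/2,\qquad K/s\le3B/4 .\tag{12}$$

In every context the patience is $D=\max(D_0,s)$, where $D_0\sim G$. In the null model, every item has attraction $b=1/(4m)$. Boosting a block adds $\epsilon/s$ to each of its items, where $\epsilon\le1/4$. The total attraction is then at most $W/4+1/4\le W$, so these instances are admissible.

**Regret.** Suppose a list omits a fraction $\ell$ of the boosted block, and let $s\le d\le m$. Turning its first $d$ items into an optimal set takes at least $\ell s$ swaps. Each gains at least $(\epsilon/s)(1-db-\epsilon)\ge\epsilon/(2s)$. Since $P(s\le D\le m)=G(m)$,

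$$\text{regret}\ge G(m)\,\epsilon\,\ell/2 .\tag{13}$$

**Information.** For a given list, let $y_\beta$ be the expected fraction of block $\beta$ that is examined under the null model. By Jensen's inequality, the expected number of examined items is at most $E\min(D,1/b)\le s+4\Gamma(m)$. Hence

$$\sum_\beta y_\beta\le9 .\tag{14}$$

Write $\mathrm{kl}$ for the Bernoulli divergence. We use $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$ and $\mathrm{kl}(b+\Delta,b)\le\Delta(1+\log(1+\Delta/b))$. Boosting can only reduce the chance that an item is examined.

By the chain rule, the divergence between the null and boosted laws of one pull, with $D$ revealed, is at most $\kappa y_\beta$, where

$$\kappa=\min\{8m\epsilon^2/s,\ 2\lambda_0\epsilon\}.$$

Here $\lambda_0=1$ for $\mathrm{KL}(\text{null}\|\text{boosted})$, and $\lambda_0=\log(2L)$ for the reverse direction.

**Choice of $\epsilon$.** With $c_0=1/2500$ and $v'=\min(v,\Gamma(m)/L)$, set

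$$\epsilon=c_0\left(\sqrt{\frac{Lv'}m}+\frac{Lv'}{\lambda_0\Gamma(m)}\right)\le2c_0 .\tag{15}$$

Whichever term in (15) is larger, $\kappa\le4c_0Lv'/s$. Therefore

$$\kappa\le\min(6c_0Bv,\ 8c_0),\qquad G(m)\,\epsilon\ge c\,R(v)/\lambda_0 .\tag{16}$$

### 8.2 Dependence on $\delta$

Take $v=\log(1/\delta)/T$, $\lambda_0=1$ and a single context. Model $\beta$ boosts block $\beta$. Let $P_0$ and $P_\beta$ be the laws of the whole interaction under the null model and under model $\beta$.

Let $A_\beta$ be the event that the reported list omits at least $1/8$ of block $\beta$. By (12), every list omits on average at least $1/4$ of a block. Hence $\overline{P_0(A_\beta)}\ge1/8$. By (14) and (16),

$$\overline{\mathrm{KL}(P_0\|P_\beta)}\le9T\kappa/B\le\tfrac1{32}\log(1/\delta).$$

Inequality (11) gives $\overline{P_\beta(A_\beta)}\ge2^{-8}\delta^{1/4}>\delta$. By (13) and (16), some model has regret at least $cR(v)$ with probability greater than $\delta$.

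### 8.3 Dependence on $N$

Take $v=(\log N)/T$ and $\lambda_0=\log(2L)$. A context is a uniformly random vector $x\in[B]^N$. Model $k\in[N]$ boosts block $x_k$. For a set $\mathcal S$ of models, let $n_\beta(x)$ count the $k\in\mathcal S$ with $x_k=\beta$.

**A policy suits few models.** Say that $\pi$ serves $k$ if, on average over $x$, its list contains more than $7/8$ of block $x_k$. Let $\mathcal S$ be the set of served models and $n=|\mathcal S|$. Let $\phi_\beta(x)$ be the fraction of block $\beta$ in $\pi(x)$. By (12),

$$\tfrac78n\le E\sum_\beta\phi_\beta n_\beta\le\tfrac34n+\sum_\beta E\,|n_\beta-n/B|\le\tfrac34n+\sqrt{nB}.$$

Hence $n\le64B$.

**Few models are examined often.** Let $Y_k$ be the sum, over the $T$ pulls, of $y_\beta$ for the block $\beta$ that model $k$ boosts. Put $Y=27T/B+18\log N$.

Fix a set $\mathcal S$ of $B^2$ models. By (14), whatever the algorithm does,

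$$\sum_{k\in\mathcal S}Y_k\le9\sum_t\max_\beta n_\beta(x_t).$$

The contexts $x_t$ are independent, and $E\exp(\max_\beta n_\beta)\le Be^{(e-1)B}\le e^{3B}$. By Markov's inequality, $\sum_{k\in\mathcal S}Y_k>B^2Y$ has probability at most $N^{-2B^2}$. A union bound over $\mathcal S$ shows that, with probability at least $1-1/N$, fewer than $B^2$ models have $Y_k>Y$.

Let $A_k$ be the event that $\hat\pi$ serves $k$ or that $Y_k>Y$. Since $N\ge(6L)^4$,

$$\overline{P_0(A_k)}\le(64B+B^2+1)/N\le N^{-1/2}.$$

**Change of measure.** Let $\tilde P_k$ generate feedback from model $k$ while the running sum defining $Y_k$, including the current pull, is at most $Y$. After that, it uses the null model. The two laws $\tilde P_k$ and $P_k$ agree on $\{Y_k\le Y\}$, so $\tilde P_k(A_k)=P_k(A_k)$. By (16),

$$\mathrm{KL}(\tilde P_k\|P_0)\le\kappa Y\le306c_0\log N\le\tfrac18\log N .$$

Inequality (11) now gives $\overline{P_k(A_k)}\le1/2$. So some model is unserved with probability at least $1/2$. Its regret is then at least $G(m)\epsilon/16\ge cR(v)/\log(2L)$.

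**Removing the logarithm.** The factor $\lambda_0$ affects only the second term of (15). It can be dropped when $Lv'/\Gamma(m)\le\sqrt{2Lv'/m}$, which holds in two cases.

- In the dense regime, it follows from $Lv'\le\Gamma(m)$ and $\Gamma(m)\ge m/2$.
- In the sparse regime with $T\ge(\mu^2/W)\log N$, it follows from $v\le W/\mu^2=\Gamma(m)^2/(Lm)$.

Choosing whichever of Sections 8.2 and 8.3 gives the larger bound proves Theorem 2. ∎

## 9 Inter-dependence

### 9.1 Challenge

Section 8 of [1] asks whether Hoeffding's bound remains valid after conditioning on the number $\eta$ of completed rounds. In general it does not.

Take $L=4$, $K=2$, $1>w_1>w_2>w_3>w_4>0$ and even $T$. Show the least observed items first, breaking ties by index. Then $\eta=T/2$ exactly when the top position is never clicked. On this event the lists alternate between $(1,2)$ and $(3,4)$, and items 1 and 3 have empirical mean zero. As $T\to\infty$, the conditional probability of reporting the wrong set $\{2,4\}$ tends to 1.

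### 9.2 A Bound Without Conditioning

An unconditional bound of the intended form does hold for shuffled lists. Take one context with $w_1\ge\dots\ge w_L$, let $w\in\mathcal F$, and spend all $T$ pulls on Phase 1.

If the reported set is not $\{1,\dots,K\}$, then (5) gives $\Psi(g)\ge\frac12(\sqrt{w_K}-\sqrt{w_{K+1}})^2$. Lemma 2 and the proof of Lemma 3 yield

$$P(\text{wrong set})\le N\exp\left(-\frac{T\big(\sqrt{w_K}-\sqrt{w_{K+1}}\big)^2}{240\,\mu}\right).$$

This holds for bored users as well. For $D\equiv K$ we have $\mu\le W+L/K$, the round-length bound of [1].

## 10 Comparison with Multiarm Bandits

Write $z=\log(N/\delta)$. A contextual bandit with $A$ arms has simple regret of order $\sqrt{Az/T}$.

### 10.1 Effective Number of Arms

Take $W=L$ and $T\ge Lz$. The dense form of $R$ shows that the cascade behaves like a bandit with

$$A=L\max_{1\le m\le K}\frac{G(m)^2}{m}$$

arms. Fully patient users give $A=L/K$.

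If a fraction $\theta<1/2$ read only the first item and the rest read everything, then $A=L\max(\theta^2,1/K)$. The impatient users therefore determine the budget as soon as their share exceeds $1/\sqrt K$.

Inequality (10) also holds with each context's own patience law in place of $G$. For example, if patience is an unknown function $D(x)$ of the context, Cauchy–Schwarz gives $r(\hat\pi)\le C\sqrt{E[L/D(x)]\,z/T}$ with probability at least $1-\delta$.

### 10.2 When Equal Exploration Is Not Enough

Let $D\equiv K$, $W=1$, $\delta\le2^{-11}$ and $v=\log(1/\delta)/T$. Repeat Section 8.2 with $m=s=K$, but keep only two blocks and give all other items attraction zero.

Every list omits on average half of a block, and (13) still holds. Uniformly shuffled lists have $y_\beta\le K/L$, so the divergence is at most $8TK\epsilon^2/L$. Any estimator based on them therefore has regret at least $c\min(1,\sqrt{Lv/K})$ with probability greater than $\delta$, under one of the two models.

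With Phase 2, the regret on this class is at most $C(\sqrt v+Lv/K)$. For large budgets, the adaptive step reduces regret by a factor of order $\sqrt{L/K}$.

## 11 Future Directions

**Beyond this paper**

### 11.1 Boredom Caused by the Items

Our regret bounds assume that patience is independent of the list. If some items drive users away, the best list is no longer sorted by attraction, and a different analysis is needed.

### 11.2 Cumulative Regret

We measure only the final policy. It remains open whether the same effective number of arms governs cumulative regret when patience is hidden.

**Within this paper**

### 11.3 The Remaining Logarithm

In the sparse regime, with $T<(\mu^2/W)\log N$ and $\delta>1/N$, our bounds may differ by a factor $\log(2L)$. A click on a rarely predicted item can rule out many models at once, so we expect that the upper bound is the one to improve.

### 11.4 A Single Patience Law

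Theorem 2 takes the worst law allowed by $G$. The exact rate for each individual law may be smaller, and we have not determined it.
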